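# Index Stopping Times for Bandits with Switching Penalties: A Short Proof and a Counterexample

Claude

*Autonomous unpublished manuscript*

*Abstract—* **The main theorem of Asawa and Teneketzis on bandits with switching cost asserts that an optimal policy, having selected a machine, operates it until the stopping time that achieves its Gittins or switching index. For deterministic machines this is proved here by one averaging identity and one summation by parts, for any number of machines and machine-dependent costs.**

**The stochastic version cannot be proved at its stated strength, because it is false. A counterexample with two finite Markov chains is given. The conclusion is then proved for stochastic machines under each of three additional hypotheses. The same positive and negative results are obtained for switching delays.**

## I. Introduction

In a multi-armed bandit problem one server is shared by $N$ independent machines. The machine in operation yields a reward and evolves, while the others wait unchanged. When rewards are discounted and switching is free, it is optimal to operate a machine with the largest Gittins index [2]. Proofs of this fact include the interchange argument of Varaiya *et al.* [3] and the fair-charge argument of Weber [4].

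Banks and Sundaram [5] showed that no index rule is optimal in general once switching is costly. Asawa and Teneketzis [1] proposed a weaker role for indexes. Call the *appropriate index* of a machine its switching index if selecting it incurs a penalty, and its Gittins index otherwise. They assert that an optimal policy has the following property.

**(P)** *A selected machine is operated without interruption at least until the stopping time that achieves its appropriate index.*

The assertion is made for two deterministic machines [1, Th. 2.1], for $N$ stochastic machines [1, Th. 3.1], and for switching delays [1, Th. 4.1]. The argument in [1] derives a family of inequalities between the reward rates of consecutive runs, chains them, and repairs the policy one run at a time. Later work has developed fast algorithms for the indexes, citing [1] for the partial characterization of optimal policies [6], [7]. We know of no later proof of (P) and no earlier counterexample.

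This paper contributes i) a short proof of the deterministic theorem, which needs no comparison of runs, no induction, and no separate argument for an infinite stopping time; ii) counterexamples to [1, Ths. 3.1 and 4.1]; and iii) stochastic versions of (P) that are true. No result of [1] is used.

Several ideas are borrowed. Subtracting the index from the rewards is the fair charge of [4]. Placing an interrupted job at a random point of its execution is the idea behind $\alpha$-point scheduling [8], [9]; here the distribution is chosen to preserve discount factors exactly. Lemmas 3.1 and 3.2 adapt the weighted inequality and the interchange of [3], and Lemma 3.2 is a stochastic counterpart of [1, Lemma 2.7].

Section II treats deterministic machines, Section III stochastic machines, and Section IV switching delays. Section V concludes.

## II. The Deterministic Problem with Switching Cost

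### A. Problem Formulation

Fix $0<\beta<1$. Successive operations of machine $j$ yield $X^j(0),X^j(1),\dots$, where $\sum_s\beta^s|X^j(s)|<\infty$. We write $X^j(s)$ both for an operation and for its reward. A policy $\pi$ selects a machine $m(t)$ at each time $t\ge0$. A switch to machine $j$ costs $C_j\ge0$, and starting with $j$ at time 0 costs a prescribed $c_j\in\{0,C_j\}$. The value $V(\pi)$ is the discounted sum of rewards minus costs. An optimal policy exists because $V$ is continuous on the compact set $\{1,\dots,N\}^{\mathbb N}$.

After $n$ operations, the Gittins and switching indexes of machine $j$ are

$$\nu_{gj}(n)=\max_{n<\tau\le\infty}\frac{\sum_{l=n}^{\tau-1}\beta^lX^j(l)}{\sum_{l=n}^{\tau-1}\beta^l},\qquad 
\nu_{cj}(n)=\max_{n<\tau\le\infty}\frac{\sum_{l=n}^{\tau-1}\beta^lX^j(l)-C_j\beta^n}{\sum_{l=n}^{\tau-1}\beta^l}.\tag{2.1}$$

As in [1], the time that achieves an index is the smallest maximizer. We set $\beta^\infty=0$.

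### B. Analysis

We write a policy as a *list* whose entries are its operations and its switching payments, each payment standing just before the operation that triggers it. An entry preceded by $k$ operations has discount $\beta^k$. The value $L$ of a list is the discounted sum of its entries, with payments counted negatively. A *run* is a maximal sequence of consecutive operations of one machine.

*Theorem 2.1:* In the deterministic problem, every optimal policy has property (P).

*Proof:* A tail of an optimal policy is optimal. It therefore suffices to consider the machine $X$ that an optimal policy $\pi$ selects at time 0, at cost $c$. Let $\lambda$ be its appropriate index, achieved at $\tau$. Subtract $\lambda$ from every reward of every machine, which lowers the values of all policies equally. Then $S(k):=-c+\sum_{l<k}\beta^lX(l)$ satisfies

$$S(k)<0\quad(0<k<\tau),\qquad S(\tau)=0.\tag{2.2}$$

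Call the payment $c$ followed by the operations $X(l)$, $l<\tau$, the *block*. For $0\le n<\tau$, form a list $\pi_n$ from $\pi$ by removing the entries of the block and putting the whole block, in one piece, where $X(n)$ stood. If $\pi$ never performs $X(n)$, leave the block out. If $\tau=\infty$, entries behind the block have discount zero.

Every switch in $\pi_n$ is paid for. Indeed, the block lands in an existing run of $X$, so no run is created. Only the initial run can lose its payment, and then it is empty. Hence the policy that performs the operations of $\pi_n$ in order earns at least $L(\pi_n)$, and

$$L(\pi_n)\le V(\pi).\tag{2.3}$$

Average these lists with the probabilities

$$p_n=\frac{\beta^n-\beta^{n+1}}{1-\beta^\tau},\qquad 0\le n<\tau.$$

Consider an entry outside the block that is preceded in $\pi$ by $k$ block operations and $u$ other operations. In $\pi_n$ it follows the whole block if $n<k$, and none of it otherwise. Its average discount is

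$$\beta^u\Big[1-(1-\beta^\tau)\sum_{n<k}p_n\Big]=\beta^{u+k},\tag{2.4}$$

exactly its discount in $\pi$. The block contributes nothing to $L(\pi_n)$, because $S(\tau)=0$. Thus

$$\sum_np_nL(\pi_n)=L(\pi)-B,\tag{2.5}$$

where $B$ is the contribution of the block to $L(\pi)=V(\pi)$. By (2.3), $B\ge0$.

Write the discount of $X(l)$ in $\pi$ as $\alpha_l\beta^l$, with $\alpha_l=0$ if $X(l)$ is never performed. Then $1=\alpha_0\ge\alpha_1\ge\cdots\ge0$. Summation by parts, in which the boundary term vanishes because $S(\tau)=0$, gives

$$B=-c+\sum_{l<\tau}\alpha_l\beta^lX(l)=\sum_{0<k<\tau}(\alpha_{k-1}-\alpha_k)S(k).\tag{2.6}$$

By (2.2), $B\ge0$ forces $\alpha_k=1$ for all $k<\tau$. That is, $\pi$ performs the block without interruption. □

## III. The Stochastic Problem with Switching Cost

### A. Problem Formulation

We use the model of [1, Sec. III]. Machine $j$ has random rewards with $E\sum_s\beta^s|X^j(s)|<\infty$, and a filtration $F^j(s)$ that records what is known about it after $s$ operations. The machines, with their filtrations, are independent. If machine $j$ has been operated $t^j$ times before time $t$, the decision at $t$ may use the information $F^j(t^j)$, $j=1,\dots,N$, and the past decisions.

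Replacing $X^j(s)$ by $E\{X^j(s)\mid F^j(s)\}$ changes no expected value, so we take the rewards to be adapted. Let $E_0$ denote expectation given the initial information $F(0)$. Under $E_0$, quantities known at time 0 act as constants. The objective is to maximize $V(\pi)=E_0L(\pi)$. Statements about policies hold almost surely.

In (2.1), numerators and denominators are replaced by their expectations given $F^j(n)$, and the maximum by the essential supremum over stopping times of $F^j(\cdot)$. If $\lambda$ is either index, the smallest stopping time that achieves it is

$$\tau=\inf\{s>n:\nu_{gj}(s)\le\lambda\}.\tag{3.1}$$

This follows from the basic theorem of optimal stopping [10, Ch. VI]: for an adapted, almost surely convergent process dominated by an integrable variable, the smallest optimal stopping time is the first time, possibly infinite, at which the process equals its Snell envelope. Apply it to $\sum_{l=n}^{s-1}\beta^l(X^j(l)-\lambda)$, $s>n$, which equals its envelope exactly when $\nu_{gj}(s)\le\lambda$.

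### B. A Counterexample

Let $\beta=0.9$ and let every switch cost 1, with no cost at time 0. The two machines have rewards

$$X=(0,\xi,\xi,\xi,\dots),\qquad Y=(3,0,0,0,\dots),$$

where $P(\xi=1)=0.2$ and $P(\xi=-1)=0.8$. The first operation of $X$ reveals $\xi$. Thus $X$ is a Markov chain with three states and $Y$ is one with two states.

*Proposition 3.1:* The optimal policy is unique and violates (P). Hence [1, Th. 3.1] is false.

*Proof:* For a stopping time $\tau\ge1$ of $X$, let $a,b\in[0,9]$ be the values of $\sum_{l=1}^{\tau-1}\beta^l$ on $\{\xi=1\}$ and $\{\xi=-1\}$, respectively. The ratio that defines the Gittins index ($c=0$) or the switching index ($c=1$) is

$$\frac{0.2a-0.8b-c}{1+0.2a+0.8b}.$$

In both cases its only maximizer is $a=9$, $b=0$. The indexes are $9/14$ and $2/7$, and each is achieved only by operating $X$ forever when $\xi=1$ and stopping at time 1 when $\xi=-1$.

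We now find the optimal policy by working backward. In cases i)–iii) the current machine pays a constant reward. Postponing a switch then gives a convex combination of the values of switching now and of never switching, so only those two choices need to be compared.

i) *Both machines have been operated.* If $\xi=1$, the optimal value is $10$ with the server at $X$ and $9$ with the server at $Y$. If $\xi=-1$, it is $-1$ at $X$ and $0$ at $Y$.

ii) *Only $X$ has been operated.* If $\xi=1$, switching yields $-1+3+0.9\cdot9=10.1$, against $10$ for staying forever. If $\xi=-1$, switching yields $2$, against $-10$. An immediate switch is strictly best in both cases.

iii) *Only $Y$ has been operated.* Switching yields $-1+0.9(0.2\cdot10-0.8\cdot1)=0.08$, against $0$.

iv) *Time 0.* Starting with $X$ yields $0.9(0.2\cdot10.1+0.8\cdot2)=3.258$. Starting with $Y$ yields $3+0.9\cdot0.08=3.072$.

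The unique optimal policy therefore operates $X,Y,X,X,\dots$ if $\xi=1$, and $X,Y,Y,Y,\dots$ if $\xi=-1$. On $\{\xi=1\}$ it leaves $X$ at time 1, although (P) requires it to stay forever. □

*Remarks:*

1) On $\{\xi=1\}$ the policy leaves $X$ just after both of its indexes have risen, to $1$ and $0.9$. The reformulation in [1], that switches occur only at new minima of an index, therefore fails as well.

2) The convention at time 0 is immaterial. Charging both machines, or only $Y$, preserves the inequality in iv). Under any convention, prefixing a large reward to $X$ produces the same situation at time 1 with the server at $X$.

3) The infinite stopping time is also immaterial. Setting $X(s)=-1$ for $s\ge M$ changes each value by at most $20\beta^M$. For large $M$ the first two decisions are unchanged, while $\tau=M$ on $\{\xi=1\}$.

4) The proof in [1] fails in its Lemma 3.3. The interchange there moves the first run of the other machines ahead of the first run of $X$. Here that run has length $1$ or $\infty$ according to $\xi$, which is unknown until $X$ is operated, so the interchanged policy is not admissible. Inequality (3.12) of [1] would read $-1\ge2/8.2$.

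### C. Analysis

We now give conditions under which (P) does hold. Let $G^j$ be the $\sigma$-field generated by all the information of the machines other than $j$.

*Lemma 3.1:* Let $(c,\nu)$ be $(0,\nu_{gj}(0))$ or $(C_j,\nu_{cj}(0))$. Let $1\ge\alpha_0\ge\alpha_1\ge\cdots\ge0$, where $\alpha_s$ is $F^j(s)\vee G^j$-measurable. Then

$$E_0\Big\{\sum_s\alpha_s\beta^sX^j(s)-c\alpha_0\Big\}\le\nu\,E_0\Big\{\sum_s\alpha_s\beta^s\Big\}.\tag{3.2}$$

*Proof:* For every stopping time $\sigma\ge0$ of $F^j(\cdot)$, the definition of $\nu$ gives

$$E\Big\{\sum_{s<\sigma}\beta^s(X^j(s)-\nu)-c\,1(\sigma>0)\Big\}\le0.$$

By independence and Fubini's theorem, the same holds for stopping times of $F^j(\cdot)\vee G^j$. Take $\sigma=\inf\{s:\alpha_s\le y\}$ and integrate over $0<y<1$, which turns $1(s<\sigma)$ into $\alpha_s$. Applying the result to the weights $\alpha_s1_A$, $A\in F(0)$, gives (3.2). □

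*Lemma 3.2:* Suppose that the server is at machine $i$ at time $t$, and that $\nu_{gi}(t^i)>\nu_{cj}(t^j)$ for every $j\ne i$. Then every optimal policy operates $i$ at time $t$.

*Proof:* Conditioning on the past, we may take $t=0$, $c_i=0$, and $c_j=C_j$ for $j\ne i$. Suppose that an optimal $\pi$ starts with a switch on an event of positive probability, and work on that event. Let $\tau$ achieve $\lambda=\nu_{gi}(0)$, and subtract $\lambda$ from all rewards. Now $\nu_{gi}(0)=0$, and $\nu_{cj}(0)<0$ for $j\ne i$.

Let $\pi'$ perform the first $\tau$ operations of $i$ and then follow the list of $\pi$ with those operations omitted. This is admissible, since at each remaining entry $\pi'$ knows everything that $\pi$ knows. Every switch in the new list is paid for, so $E_0L(\pi')\le V(\pi)$.

Consider a remaining entry that is preceded in $\pi$ by $k$ operations of $i$ and $u$ operations of other machines. In $\pi'$ its discount is smaller by $\beta^u(\beta^k-\beta^\tau)^+$. With $k$ and $u$ counted at the operation $X^j(s)$, define

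$$\alpha^j_s=\begin{cases}\beta^u\,1(s<\tau),&j=i,\\ \beta^{u-s}(\beta^k-\beta^\tau)^+,&j\ne i,\end{cases}$$

and let $\alpha^j_s=0$ if that operation is never performed. These weights lie in $[0,1]$ and are nonincreasing in $s$; note that for $j\neq i$, $u-s$ counts operations of machines other than $i$ and $j$. They are measurable as Lemma 3.1 requires, because the decisions of $\pi$ up to $X^j(s)$ use only $F^j(s)\vee G^j$.

Postponing a payment can only increase the value. Discarding this gain for all payments except the first for each $j\ne i$, we obtain

$$L(\pi')-L(\pi)\ge\sum_{s<\tau}\beta^sX^i(s)-\sum_{j=1}^N\Big[\sum_s\alpha^j_s\beta^sX^j(s)-c_j\alpha^j_0\Big].\tag{3.3}$$

The first sum has $E_0$-expectation zero. By Lemma 3.1, each bracket has nonpositive expectation. For the machine $j$ with which $\pi$ starts, $\alpha_0^j=1-\beta^\tau>0$, so its bracket has negative expectation. Hence $E_0L(\pi')>V(\pi)$, a contradiction. □

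*Theorem 3.1:* Let an optimal policy select machine $i$ at time $t$. Then it operates $i$ without interruption at least until

$$\rho=\inf\Big\{s>t^i:\ \nu_{gi}(s)\le\max_{j\ne i}\nu_{cj}(t^j)\Big\}.$$

Moreover, let $\lambda$ be the appropriate index of $i$ at time $t$, achieved at $\tau$. The policy operates $i$ without interruption at least until $\tau$ in each of the following cases:

i) $\lambda\ge\nu_{cj}(t^j)$ for all $j\ne i$. This holds whenever $i$ has the highest appropriate index.

ii) $N=2$, and the server switches to $i$ from the other machine at time $t$.

iii) $\tau$ is known at time $t$, and $F^i(s)=F^i(t^i)$ for $t^i\le s<\tau$. This holds whenever machine $i$ is deterministic, whatever the other machines are.

*Proof:* The indexes of the other machines do not change while $i$ is operated. The first assertion thus follows from Lemma 3.2, applied at times $t+1,t+2,\dots$.

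In case i), (3.1) gives $\tau\le\rho$.

In case ii), the optimal policy leaves the other machine $j$. Lemma 3.2 then implies $\lambda=\nu_{ci}(t^i)\ge\nu_{gj}(t^j)\ge\nu_{cj}(t^j)$, and case i) applies.

In case iii), take $t=0$ and follow the proof of Theorem 2.1. The rewards of the block are known at time 0, so (2.2) holds. Each $\pi_n$ is admissible: until $\pi$ completes the block it uses no new information from machine $i$, and from then on $\pi_n$ has the same information as $\pi$. Hence $E_0L(\pi_n)\le V(\pi)$. Identities (2.5) and (2.6) hold on every sample path. They give $E_0B\ge0$ and $B\le0$, so $B=0$ and the block is not interrupted. □

The restriction $N=2$ in case ii) is needed. Add to the counterexample a third machine that pays a very large reward once and $-100$ thereafter. The optimal policy operates it once, switches to $X$, and then leaves $X$ before its switching index is achieved.

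## IV. Extension to Switching Delays

In the model of [1, Sec. IV-C], rewards are nonnegative, and a switch causes an independent random delay $D$ in place of a cost. Put $\delta=E\beta^D$. The switching index of a machine $X$, written at time 0, is

$$\nu_d=\operatorname*{ess\,sup}_{\tau\ge1}\frac{\delta\,E_0\sum_{l<\tau}\beta^lX(l)}{E_0(1-\delta\beta^\tau)/(1-\beta)}.\tag{4.1}$$

### A. A Counterexample

Let $\beta=0.9$ and $D=1$, with the server initially at $X$. Let $X=(1,\eta,\eta,\dots)$ and $Y=(7,1,1,\dots)$, where $\eta$ is $2$ or $0$ with equal probability and is revealed by the first operation of $X$. The Gittins index of $X$ is $20/11$, and achieving it requires operating $X$ forever when $\eta=2$.

We work backward as before.

i) After both machines have been operated, the optimal values at $X$ and $Y$ are $20$ and $18$ if $\eta=2$, and $9$ and $10$ if $\eta=0$.

ii) If only $X$ has been operated, switching yields $0.9(7+0.9\cdot18)=20.88>20$ when $\eta=2$, and $0.9(7+0.9\cdot10)=14.4>0$ when $\eta=0$.

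iii) If only $Y$ has been operated, switching yields $0.9(1+0.9\cdot14.5)=12.645>10$.

iv) Starting with $X$ yields $1+0.9\cdot17.64=16.876$. Starting with $Y$ yields $0.9(7+0.9\cdot12.645)<16.55$.

Every optimal policy thus starts with $X$ and leaves it after one operation, even when $\eta=2$. Hence [1, Th. 4.1] is false. Prefixing a large reward to $X$ again removes the dependence on the convention at time 0.

### B. Analysis

*Theorem 4.1:* Theorems 2.1 and 3.1 hold for switching delays, with the index (4.1) in place of the switching cost index.

*Proof:* Average over the delays. A payment is then replaced by a *setup* entry with factor $\delta$, each operation has factor $\beta$, and the discount of an entry is the product of the factors before it. A superfluous setup only postpones nonnegative rewards, so a rearranged list is still worth no more than the policy it describes.

Subtract $\lambda\ge0$ per unit of time, delays included. This lowers the value of every list equally, and gives each setup the amount $-\delta c$, where $c=\lambda(1-\delta)/(\delta(1-\beta))\ge0$. A setup followed by $k$ operations of $X$ is now worth, in terms of the original rewards,

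$$\delta\Big[-c+\sum_{l<k}\beta^l(X(l)-\lambda)\Big]=\delta\sum_{l<k}\beta^lX(l)-\lambda\,\frac{1-\delta\beta^k}{1-\beta}.$$

So $\nu_d$ is below, equal to, or above $\lambda$ exactly when the switching cost index for cost $c$ is. In the case of equality the same stopping times achieve both, and (2.2) and (3.1) carry over.

In the proof of Theorem 2.1, replace $\beta^u$ and $\alpha_l$ by the product of the factors of the preceding entries outside the block. If the block has no setup, nothing else changes. If it has one, put $b_0=1$ and $b_k=\delta\beta^k$ for $k\ge1$, and use $p_n=(b_n-b_{n+1})/(1-b_\tau)$. Then (2.4) reduces to $1-(1-b_\tau)\sum_{n<k}p_n=b_k$, and $B$ is $\delta$ times the expression in (2.6).

In the proof of Lemma 3.2, replace $\beta^u$ by the product of the factors of the preceding entries other than operations of $i$, and divide $\alpha^j_s$ by $\delta$ for $j\ne i$. The weights remain nonincreasing and in $[0,1]$, since a setup precedes $X^j(0)$. Inequality (3.3) holds with $c_j=c$ and with the bracket multiplied by $\delta$ for each $j\ne i$, and gives the same contradiction.

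Finally, $\nu_d$ is at most the Gittins index because rewards are nonnegative. The proof of Theorem 3.1 therefore applies unchanged. □

## V. Conclusions

For a deterministic machine, property (P) follows by gathering the operations that achieve the index at a suitably random point. This preserves the average discount of everything else and creates no switch. When those operations reveal information, the rearrangement need not be admissible, and (P) itself can fail. What holds for all stochastic machines is that the current machine is kept while its Gittins index exceeds the switching indexes of the others. Outside cases such as those of Theorem 3.1, a search restricted to policies with property (P) can miss every optimal policy.
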